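# A short proof of the misclassification bound for network linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network linear discriminant analysis (NLDA) classifies a node from its predictors and its links to labelled nodes. The main theorem of Cai et al. (2018) bounds its misclassification rate and shows that the rate vanishes as the network grows. A short, self-contained proof is given, with the original assumptions and constants. The classical Bhattacharyya argument gives exponential decay in one step, and the Cauchy–Schwarz inequality recovers the stated exponents. No concentration inequality or limit theorem is used, and the two normal tail terms of the bound turn out to be unnecessary. The argument also covers sparse networks.

*Keywords:* Bhattacharyya bound; Hellinger distance; Misclassification rate; Network data

## 1. Introduction

Linear discriminant analysis (LDA) assigns an individual to a class using that individual's predictors alone. When individuals are connected in a network, their links carry further information about their classes. Cai et al. (2018) combined the two sources in a rule called network linear discriminant analysis (NLDA). Their main result, Theorem 1 of that paper, is an explicit upper bound on its misclassification rate. Their Theorem 2 treats sparse networks.

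The only earlier proof of this bound that we know is the original one. It separates the discriminant score into a normal part and a network part. Each network summand is broken into eight pieces to study its independence and moments. Then, for each class, Bernstein's inequality is applied to the network part, and a convolution with the normal part is split at a threshold. Even if the moment calculations are trimmed, this route needs a concentration inequality and two tail estimates per class.

Another route is suggested by the Bhattacharyya bound on the error of a Bayes rule (Kailath, 1967; Hellman and Raviv, 1970). Bounds of this kind are standard for stochastic blockmodels (Abbe and Sandon, 2015; Zhang and Zhou, 2016). The work closest to the present model is that of Dreveton et al. (2023), who apply Chernoff bounds to blockmodels with nodal attributes. These results are expressed through Hellinger or Rényi divergences. They do not by themselves give the bound of Cai et al. (2018), whose exponents involve the mean and variance of a log-likelihood ratio.

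In this paper, we follow the second route and supply the missing comparison. Because NLDA is a Bayes rule, its error is the integral of a minimum. Replacing the minimum by a geometric mean makes the integral factorize over the nodes, which already proves that the error vanishes. One elementary lemma then shows that the resulting exponent is at least as large as both original exponents. The two classes are handled together, and no tail probability is estimated. The first step is classical. Our contribution is the lemma and the observation that these two steps prove the full theorem, in a sharper form.

Section 2 sets up the model and states the main theorem. Section 3 deals with sparse networks, Section 4 compares the exponents numerically, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. Network linear discriminant analysis

### 2.1. Model and notations

We use the model of Cai et al. (2018). Let $(Y_j,X_j)$, $1\le j\le n$, be independent and identically distributed, where $n\ge2$ and $P(Y_j=k)=\pi_k\in(0,1)$ for $k\in\{0,1\}$. Given $Y_j=k$, the predictor $X_j$ has the $N(\mu_k,\Sigma)$ density $f_k$. Put
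$$\Delta=\{(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)\}^{1/2}>0 .$$
Given all labels and predictors, the directed edges $a_{j_1j_2}$, $j_1\ne j_2$, are independent Bernoulli variables with means $\omega_{Y_{j_1}Y_{j_2}}\in(0,1)$.

Fix a node $i$. It is classified from $X_i$ and the triples $T_j=(Y_j,a_{ij},a_{ji})$, $j\ne i$. Multiply the density of $X_i$, the probabilities of the other labels, and the conditional probabilities of the edges at $i$. This shows that, given $Y_i=k$, these data have joint density
$$
p_k(x,t)=f_k(x)\prod_{j\ne i}q_k(t_j),\qquad
q_k(l,a,b)=\pi_l\,\omega_{kl}^{a}(1-\omega_{kl})^{1-a}\,\omega_{lk}^{b}(1-\omega_{lk})^{1-b}. \tag{1}
$$
Here $q_0$ and $q_1$ are positive probability mass functions on $\{0,1\}^3$. Their Hellinger distance $H\ge0$ is defined by
$$H^2=\sum(\sqrt{q_1}-\sqrt{q_0})^2=2-2\sum\sqrt{q_0q_1}.$$

### 2.2. The misclassification rate

Define
$$
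U=\log\frac{\pi_1f_1(X_i)}{\pi_0f_0(X_i)}
=\log\frac{\pi_1}{\pi_0}+(\mu_1-\mu_0)^\top\Sigma^{-1}\Big(X_i-\frac{\mu_1+\mu_0}{2}\Big),
\qquad Z_{ij}=\log\frac{q_1(T_j)}{q_0(T_j)} .
$$
The LDA rule is $I(U\ge0)$. The NLDA rule, Eq. (4) of Cai et al. (2018), is $I(U+\sum_{j\ne i}Z_{ij}\ge0)$. As in that paper, both rules are evaluated at the true parameters. Write $R_{\rm LDA}$ and $R$ for their misclassification rates.

By (1), NLDA predicts class 1 exactly when $\pi_1p_1\ge\pi_0p_0$. Therefore
$$
R=\int\min(\pi_0p_0,\pi_1p_1), \tag{2}
$$
where the integral includes summation over $t$. No rule based on the same data has a smaller rate.

The theorem uses the constants
$$\mu_1^*=\log\frac{\pi_1}{\pi_0}+\frac{\Delta^2}{2},\qquad \mu_0^*=\log\frac{\pi_1}{\pi_0}-\frac{\Delta^2}{2},$$
the moments $\mu_{Z|k}=E(Z_{ij}\mid Y_i=k)$ and $\sigma^2_{Z|k}=\operatorname{var}(Z_{ij}\mid Y_i=k)$, and
$$
\xi=\sum_{l=0}^1\left\{\Big|\log\frac{\omega_{1l}}{\omega_{0l}}\Big|+\Big|\log\frac{1-\omega_{1l}}{1-\omega_{0l}}\Big|+\Big|\log\frac{\omega_{l1}}{\omega_{l0}}\Big|+\Big|\log\frac{1-\omega_{l1}}{1-\omega_{l0}}\Big|\right\}.
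$$
By (1), $|Z_{ij}|\le\xi$. If $q_0\ne q_1$, Jensen's inequality gives $\mu_{Z|0}<0<\mu_{Z|1}$. The two exponents of Cai et al. (2018) can thus be written in the single form
$$
b_k=\frac{\mu_{Z|k}^2/8}{\sigma_{Z|k}^2+|\mu_{Z|k}|(\xi+|\mu_{Z|k}|)/6},\qquad k=0,1 .
$$
Their separation condition is that, for some $\epsilon>0$,
$$
\min_{k\ne l}\big\{|\omega_{kl}-\omega_{kk}|,\ |\omega_{kl}-\omega_{ll}|\big\}\ge\epsilon . \tag{3}
$$
It implies $\omega_{11}\ne\omega_{01}$, and hence $q_0\ne q_1$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 1** (Cai et al., 2018). *Suppose that the link probabilities are constants satisfying (3).*

(a) *Without network information, the misclassification rate of NLDA equals*
$$R_{\rm LDA}=\pi_1\Phi(-\mu_1^*/\Delta)+\pi_0\Phi(\mu_0^*/\Delta),$$
*which does not depend on $n$.*

(b) *With network information,*
$$
R\le\pi_1\left\{\Phi\Big(\frac{(1-n)\mu_{Z|1}-2\mu_1^*}{2\Delta}\Big)+e^{-(n-1)b_1}\right\}
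+\pi_0\left\{\Phi\Big(\frac{(n-1)\mu_{Z|0}+2\mu_0^*}{2\Delta}\Big)+e^{-(n-1)b_0}\right\}, \tag{4}
$$
*and $R\to0$ as $n\to\infty$.*

The new proof is in Appendices A.1 and A.2. It yields more than the statement, in two respects.

**Remark 1.** We show that, for every $n\ge2$ and whenever $q_0\ne q_1$,
$$
R\le\sqrt{\pi_0\pi_1}\,e^{-(n-1)H^2/2}\le\tfrac12\,e^{-(n-1)\max(b_0,b_1)}. \tag{5}
$$
Thus both normal terms in (4) can be deleted, and what remains can be halved.

**Remark 2.** The proof of (5) does not use normality. It applies to the Bayes rule for any densities $f_0$ and $f_1$. In particular, it covers the quadratic version of NLDA, whose theory Cai et al. (2018) left for future work.

## 3. Sparse NLDA

Now let the link probabilities depend on $n$, with the other parameters fixed. The sparsity assumptions of Cai et al. (2018) are that, for positive constants $c_1,c_2,c_3$ and some $0<\gamma\le1$,
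$$
c_1n^{-\gamma}\le\omega_{kl}\le c_2n^{-\gamma}\ \text{ for all }k,l,\qquad
\min_{k\ne l}\big\{|\omega_{kl}-\omega_{kk}|,\ |\omega_{kl}-\omega_{ll}|\big\}\ge c_3n^{-\gamma}. \tag{6}
$$
Since (5) holds for each $n$ separately, it applies here without change.

**Theorem 2.** *Suppose that (6) holds.*

(a) *The bound (4) remains valid, and*
$$R\le\tfrac12\exp\Big\{-\frac{\pi_1c_3^2}{8c_2}(n-1)n^{-\gamma}\Big\}.$$
*In particular, $R\to0$ if $\gamma<1$.*

(b) *If $\gamma=1$, then $\limsup_{n\to\infty}R<R_{\rm LDA}$.*

The proof is in Appendix A.3. This result contains Theorem 2 of Cai et al. (2018), where part (b) is stated under two further signal-to-noise conditions. We write an upper limit because (6) does not force $n\omega_{kl}$ to converge. The original argument for (b) appeals to a normal limit for $\sum_jZ_{ij}$. We avoid that step, since for $\gamma=1$ node $i$ has no links at all with probability bounded away from zero.

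## 4. Numerical comparison

To see the size of the gain in (5), take $\pi_0=\pi_1=1/2$, $\omega_{11}=\omega_{00}=us$ and $\omega_{10}=\omega_{01}=vs$. Fix $u\ne v$ and let $s\to0$. With $L=|\log(u/v)|$, we have $|\mu_{Z|k}|\sim|u-v|Ls$, $\sigma_{Z|k}^2\sim(u+v)L^2s$ and $\xi\to4L$. The exponents satisfy
$$
\frac{b_k}{s}\to\frac{(u-v)^2}{8\{u+v+2|u-v|/3\}},\qquad \frac{H^2}{2s}\to(\sqrt u-\sqrt v)^2 .
$$
Table 1 evaluates these limits for two link patterns used by Cai et al. (2018). In both, the Hellinger exponent is more than five times the original one.

**Table 1.** Limiting exponents for balanced classes.

| Network | $(u,v)$ | $\lim b_k/s$ | $\lim H^2/(2s)$ |
|---|---|---|---|
| Homophily | $(5,2)$ | 0.125 | 0.675 |
| Heterophily | $(1,3)$ | 0.094 | 0.536 |

## 5. Concluding remarks

The misclassification bound for NLDA follows from the product form (1), the Bayes identity (2), and one inequality for two distributions on a finite set. Dense and sparse networks are covered by the same estimate. That estimate depends on the link probabilities only through the Hellinger distance for a single pair of nodes. Like the original theorems, the results concern known parameters and known labels for the other nodes. Estimated parameters or missing labels would need a further argument.

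## Appendix

### A.1. A technical lemma

**Lemma 1.** *Let $q_0,q_1$ be positive probability mass functions on a finite set, with Hellinger distance $H$. Suppose that $z=\log(q_1/q_0)$ satisfies $|z|\le\xi$. Fix $k\in\{0,1\}$, let $d=|\sum q_kz|$, and let $\sigma^2$ be the variance of $z$ under $q_k$. Then*
$$d^2\le4H^2\{\sigma^2+d(\xi+d)/6\}.$$

**Proof.** Comparing Taylor coefficients gives $|x-\sinh x|\le|x|(\cosh x-1)/3$, because $(2r+1)!\ge3\,(2r)!$ for $r\ge1$. Put $x=z/2$ and multiply by $2\sqrt{q_0q_1}$ to get
$$
\big|\sqrt{q_0q_1}\,z-(q_1-q_0)\big|\le\frac{\xi}{6}(\sqrt{q_1}-\sqrt{q_0})^2. \tag{7}
$$
Since $\sum(q_1-q_0)=0$,
$$
\sum q_kz=\sum(\sqrt{q_k}-\sqrt{q_{1-k}})\sqrt{q_k}\,z+\sum\big\{\sqrt{q_0q_1}\,z-(q_1-q_0)\big\}.
$$
Apply the Cauchy–Schwarz inequality to the first sum on the right and (7) to the second:
$$d\le H\sqrt{\sigma^2+d^2}+\xi H^2/6 .$$
Multiply by $2d$ and use $2dH\sqrt{\sigma^2+d^2}\le d^2+H^2(\sigma^2+d^2)$. This gives
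$$
d^2\le H^2(\sigma^2+d^2+\xi d/3)\le H^2\{4\sigma^2+2d(\xi+d)/3\},
$$
where the last step uses $d\le\xi$. ∎

The hyperbolic inequality in the first line is a form of Carlson's (1972) bound for the logarithmic mean. The number $d$ is a Kullback–Leibler divergence; for other bounds on it by the Hellinger distance, see Birgé and Massart (1998), Sason and Verdú (2016) and Kaji (2026). Using Cauchy–Schwarz to relate means, variances and the Hellinger distance is a standard device. Nishiyama (2020) gives a sharp inequality between these quantities that involves the variances under both distributions.

### A.2. Proof of Theorem 1

(a) Without the network terms, the rule is $I(U\ge0)$. Given $Y_i=k$, the variable $U$ is an affine function of a normal vector, with mean $\mu_k^*$ and variance $\Delta^2$. The formula follows.

(b) Use (2), the inequality $\min(u,v)\le\sqrt{uv}$, and the product form (1):
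$$
R\le\sqrt{\pi_0\pi_1}\int\sqrt{p_0p_1}
=\sqrt{\pi_0\pi_1}\,\Big(\int\sqrt{f_0f_1}\Big)\Big(1-\frac{H^2}{2}\Big)^{n-1}
\le\sqrt{\pi_0\pi_1}\,e^{-(n-1)H^2/2}.
$$
The last step uses $\int\sqrt{f_0f_1}\le\int(f_0+f_1)/2=1$. Under (3), $H$ is a positive constant, so $R\to0$.

Lemma 1 says exactly that $b_k\le H^2/2$ for $k=0,1$. As $\sqrt{\pi_0\pi_1}\le1/2$, this proves (5). In particular, $R\le e^{-(n-1)b_k}$ for both $k$. Averaging with weights $\pi_k$ gives (4). ∎

### A.3. Proof of Theorem 2

(a) By (6), $q_0\ne q_1$, so Appendix A.2 gives (4) and (5). The vector $(\sqrt{q_k(1,1,0)},\sqrt{q_k(1,1,1)})$ has length $\sqrt{\pi_1\omega_{k1}}$. By the triangle inequality and (6),
$$
H^2\ge\pi_1(\sqrt{\omega_{11}}-\sqrt{\omega_{01}})^2
=\frac{\pi_1(\omega_{11}-\omega_{01})^2}{(\sqrt{\omega_{11}}+\sqrt{\omega_{01}})^2}
\ge\frac{\pi_1c_3^2}{4c_2}\,n^{-\gamma}.
$$
Substituting this into (5) proves the claim.

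(b) Since NLDA is the Bayes rule, it suffices to find some rule that beats LDA by an amount bounded away from zero. Let $B$ be the event that $a_{ij}=0$ for every $j\ne i$ with $Y_j=1$. Given $Y_i=k$, this event is independent of $X_i$ and has probability $\beta_k=(1-\pi_1\omega_{k1})^{n-1}$. Put $\eta=\pi_1c_3/4$. By (6) with $\gamma=1$,
$$
\liminf_{n\to\infty}\beta_k\ge e^{-c_2},\qquad
|\log(\beta_1/\beta_0)|\ge(n-1)\pi_1|\omega_{11}-\omega_{01}|\ge2\eta .
$$

If $\beta_1\ge e^{2\eta}\beta_0$, change the LDA decision from 0 to 1 on $B\cap\{-\eta\le U<0\}$. There $\pi_1f_1\ge e^{-\eta}\pi_0f_0$, so the error falls by
$$
\int_{-\eta\le U<0}(\beta_1\pi_1f_1-\beta_0\pi_0f_0)\ \ge\ (e^\eta-1)\,\beta_0\,P(Y_i=0,\ -\eta\le U<0).
$$
Otherwise $\beta_0\ge e^{2\eta}\beta_1$. Then change the decision from 1 to 0 on $B\cap\{0\le U\le\eta\}$. By the same calculation, the error falls by at least
$$(e^\eta-1)\,\beta_1\,P(Y_i=1,\ 0\le U\le\eta).$$
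Both probabilities are positive and independent of $n$, because $U$ is $N(\mu_k^*,\Delta^2)$ given $Y_i=k$. Hence $\liminf_{n\to\infty}(R_{\rm LDA}-R)>0$. ∎

## References

Abbe, E., Sandon, C., 2015. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In: IEEE 56th Annual Symposium on Foundations of Computer Science, pp. 670–688.

Birgé, L., Massart, P., 1998. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli 4 (3), 329–375.

Cai, W., Guan, G., Pan, R., Zhu, X., Wang, H., 2018. Network linear discriminant analysis. Comput. Statist. Data Anal. 117, 32–44.

Carlson, B.C., 1972. The logarithmic mean. Amer. Math. Monthly 79, 615–618.

Dreveton, M., Fernandes, F.S., Figueiredo, D.R., 2023. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854.

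Hellman, M.E., Raviv, J., 1970. Probability of error, equivocation, and the Chernoff bound. IEEE Trans. Inform. Theory 16 (4), 368–372.

Kailath, T., 1967. The divergence and Bhattacharyya distance measures in signal selection. IEEE Trans. Commun. Technol. 15 (1), 52–60.

Kaji, T., 2026. The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Nishiyama, T., 2020. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

Sason, I., Verdú, S., 2016. $f$-divergence inequalities. IEEE Trans. Inform. Theory 62 (11), 5973–6006.

Zhang, A.Y., Zhou, H.H., 2016. Minimax rates of community detection in stochastic block models. Ann. Statist. 44 (5), 2252–2280.
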